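# A matrix cube theorem for the leading eigenvalue sets of symmetric interval matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study outer approximations of the eigenvalue set of a symmetric interval matrix. We measure their quality by the factor by which the radii must be inflated before the approximation consists of true eigenvalues. For every fixed $k$, the part of the eigenvalue set above the $(k+1)$st largest eigenvalue of the midpoint can be enclosed with inflation $2.1+\varepsilon$, up to an additive error of $\eta$ times the spectral radius of the radius matrix. The algorithm is deterministic, and for fixed $k$ and $\varepsilon$ it is polynomial in the input size and $1/\eta$. For positive semidefinite radius matrices, in particular for uniform radii, the factor is $\pi/2+\varepsilon$, which is optimal unless P = NP. This extends the $\pi/2$ theorem of Ben-Tal and Nemirovski beyond the extreme eigenvalues. Unless P = NP, no constant factor is possible in time that is also polynomial in $k$.

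**Key-words:** interval matrix, symmetric matrix, eigenvalue bounds, matrix cube, semidefinite programming.

## 1 Introduction

When the entries of a symmetric matrix are known only within intervals, each eigenvalue ranges over an interval. The union of these intervals is the eigenvalue set, and its gaps are the values that no admissible matrix can have as an eigenvalue. In vibration analysis or principal component analysis the matrix is large, but only a few eigenvalues at one end of the spectrum matter. We ask how tightly this part of the eigenvalue set can be enclosed in polynomial time.

The exact methods are either restricted or exponential. Deif [6] assumed sign invariance of the eigenvectors, and Hertz [10] expressed the two extreme points through $2^{n-1}$ vertex matrices. Hladík, Daney & Tsigaridas [14] described the boundary points of the eigenvalue set by vertices of principal submatrices. Their algorithm takes $O(3^n)$ steps, and it certifies exactness only when given a sufficiently sharp outer approximation. Tridiagonal matrices were treated by Hladík [12]. Already the extreme points are NP-hard to compute [22]; see [11] for hardness of approximation.

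Fast outer approximations can be found in [13, 15]. The simplest one widens each midpoint eigenvalue by the spectral radius of the radius matrix, and it can overestimate by a factor of about $n$. A dimension-free guarantee is known for the two extreme points. The matrix cube theorem of Ben-Tal & Nemirovski [4], which extends a result of Nesterov [20], gives a bound that is attained once the radii are multiplied by $\pi/2$. That theorem concerns definiteness, whereas an interior gap concerns nonsingularity of an indefinite family.

For nonsingularity without the symmetry constraint, Grothendieck's inequality gives a constant factor when the radii are uniform [2, 9, 21]. For general radii, the bounds of Rump [23] and Zhang [24] lose a factor proportional to $n$. We know of no earlier dimension-free guarantee for an interior gap with general radii.

We prove such a guarantee for any fixed number $k$ of leading gaps, up to an additive error that can be made inverse polynomial. The inflation factor depends neither on $n$ nor on $k$. No assumption on eigenvectors, multiplicities or overlaps is needed.

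Several ideas come from elsewhere. Our relaxation is that of [4], applied to $k+1$ vectors at once. Branching on directions of large variance is in the spirit of correlation rounding [3]. The uniform estimate in the rounding follows Milman's proof of Dvoretzky's theorem [19]. Our topological step is an elementary relative of the theory of Agrachev & Lerario [1]. The deflation begins with a quantitative form of an argument of Flanders [7].

Sec. 2 fixes the notation. Sec. 3 states the main theorems and proves a minimax formula for boundary points. The algorithms are developed in Sec. 4, their limits are established in Sec. 5, and Sec. 6 lists open problems.

## 2 Basic definitions and theoretical background

Let $A_c$ and $A_\Delta$ be symmetric $n\times n$ matrices, with $A_\Delta$ entrywise nonnegative and nonzero. Put
$$\mathcal E:=\{E=E^T;\ |E|\le A_\Delta\},\qquad \mathbf A^S_\gamma:=A_c+\gamma\mathcal E .$$
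Then $\mathbf A^S:=\mathbf A^S_1$ is a *symmetric interval matrix*, and $\mathbf A^S_\gamma$ is its *inflation* by $\gamma$.

Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. The range of $\lambda_j$ over $\mathbf A^S$ is the interval $\boldsymbol\lambda_j(\mathbf A^S)=[\underline\lambda_j(\mathbf A^S),\overline\lambda_j(\mathbf A^S)]$. The union of these intervals is $\Lambda(\mathbf A^S)$. We call $\mathbf A^S$ *regular* if $0\notin\Lambda(\mathbf A^S)$, and *irregular* otherwise. All members of a regular family have the same inertia.

| Notation | Meaning |
|---|---|
| $\rho$ | the spectral radius of $A_\Delta$; it bounds the spectral norm on $\mathcal E$ |
| $\vartheta$ | $\pi/2$ if $A_\Delta$ is positive semidefinite, and $2.1$ otherwise |
| $\langle A,B\rangle$ | $\operatorname{tr}A^TB$ |
| $A\succeq B$ | $A-B$ is positive semidefinite |
| $\Vert\cdot\Vert$ | the Euclidean or spectral norm |
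| $\Vert\cdot\Vert_F$, $\Vert\cdot\Vert_*$ | the Frobenius norm and the trace norm |

For a symmetric matrix $Y$ define
$$N(Y):=\max_{E\in\mathcal E}\langle E,Y\rangle=\sum_{i,j}(A_\Delta)_{ij}|y_{ij}|,\qquad f_\gamma(Y):=\langle A_c,Y\rangle+\gamma N(Y).$$
Thus $f_\gamma(Y)$ is the maximum of $\langle A,Y\rangle$ over $\mathbf A^S_\gamma$, and $N(xx^T)=|x|^TA_\Delta|x|$.

We use the following standard facts.

- A compact set spanning a $d$-dimensional space contains a *spanner*. This is a basis in which all its points have coordinates in $[-1,1]$. By Cramer's rule, any $d$ points of maximal absolute determinant form one.
- An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by more than $\tau$ with probability at most $2e^{-\tau^2/(2L^2)}$ [17].
- A polynomial $Y$ of degree at most two in Gaussian variables satisfies $\|Y\|_{L^4}\le3\|Y\|_{L^2}$ [16]. Hölder's inequality then gives $\|Y\|_{L^2}\le9\,\mathbb E|Y|$.
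- A real polynomial $q$ of degree $r$ satisfies $|q'(0)|\le2r^2\max_{[0,1]}|q|$ (Markov's polynomial inequality).

## 3 Main theorems

The input matrices are rational, and $\ell$ denotes their encoding length.

**Theorem 1.** *Given $\mathbf A^S$, an integer $1\le k<n$ and $\varepsilon,\eta\in(0,1)$, one can compute deterministically, in time $(2/\eta)^{\operatorname{poly}(k/\varepsilon)}\ell^{O(1)}$, a finite union $\Omega$ of intervals such that*
$$\Lambda(\mathbf A^S)\cap[\lambda_{k+1}(A_c),\infty)\ \subseteq\ \Omega\ \subseteq\ \Lambda(\mathbf A^S_{\vartheta+\varepsilon})+[-\eta\rho,\eta\rho].\tag{1}$$

Replacing $A_c$ by $-A_c$ gives the same result at the lower end of the spectrum.

**Corollary 1.** *(a) Let $j\le k$, and suppose that $\boldsymbol\lambda_j(\mathbf A^S_{\vartheta+\varepsilon})$ is at distance more than $2\eta\rho$ from every $\boldsymbol\lambda_i(\mathbf A^S_{\vartheta+\varepsilon})$, $i\ne j$. Then the component $\boldsymbol\omega_j$ of $\Omega$ containing $\lambda_j(A_c)$ satisfies*
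$$\boldsymbol\lambda_j(\mathbf A^S)\subseteq\boldsymbol\omega_j\subseteq\boldsymbol\lambda_j(\mathbf A^S_{\vartheta+\varepsilon})+[-\eta\rho,\eta\rho].$$

*(b) Suppose that $\min_i(A_\Delta)_{ii}\ge\rho/n^{O(1)}$, as is the case for uniform radii. Then, for fixed $k$ and $\varepsilon$, (1) can be achieved in polynomial time without the additive term.*

*Proof.* In (a), the interval $\boldsymbol\lambda_j(\mathbf A^S)$ lies above $\lambda_{k+1}(A_c)$, and the claimed outer interval is a component of the right-hand side of (1). In (b), apply Theorem 1 with $\varepsilon/2$ and $\eta\rho\le\frac\varepsilon2\min_i(A_\Delta)_{ii}$. Then $\pm\eta\rho I\in\frac\varepsilon2\mathcal E$. ∎

An upper endpoint can be approximated even when it lies inside other eigenvalue intervals. The factor then depends on its index.

**Theorem 2.** *Given $\mathbf A^S$, $k\le n$ and $\eta\in(0,1)$, one can compute deterministically, in time $(2/\eta)^{\operatorname{poly}(k)}\ell^{O(1)}$, a number $\overline\omega_k$ such that*
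$$\overline\lambda_k(\mathbf A^S)\le\overline\omega_k\le\overline\lambda_k(\mathbf A^S_{25\sqrt k})+\eta\rho .$$

Both theorems are proved in Sec. 4. The factor in Theorem 1 is independent of $k$ because of the next result. The Courant–Fischer formula asks for one matrix that is large on a whole subspace. If the eigenvalues do not cross, each vector of the subspace may use its own matrix.

**Theorem 3.** *Suppose that $j=1$, or that $\lambda_{j-1}(A)>\lambda_j(A)$ for every $A\in\mathbf A^S$. Then*
$$\overline\lambda_j(\mathbf A^S)=\max_{\dim\mathcal V=j}\ \min_{x\in\mathcal V,\ \|x\|=1}\big(x^TA_cx+|x|^TA_\Delta|x|\big).$$

*Proof.* Write $\lambda:=\overline\lambda_j(\mathbf A^S)$. The inequality "$\le$" follows from the Courant–Fischer theorem, and the case $j=1$ is immediate.

Let $j>1$, and suppose that $f_1(xx^T)>\lambda$ on the unit sphere of a $j$-dimensional subspace. By compactness there are $A_1,\dots,A_r\in\mathbf A^S$ such that the weights $w_i(x):=\max(0,x^TA_ix-\lambda)$ have no common zero on this sphere. The map
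$$A(x):=\sum_iw_i(x)A_i\Big/\sum_iw_i(x)\in\mathbf A^S$$
is continuous and even, and $x^TA(x)x>\lambda$.

By assumption, the invariant subspace of the $j-1$ largest eigenvalues depends continuously on $A\in\mathbf A^S$. A vector bundle over a compact convex set is trivial, so this subspace has a continuous basis $R(A)\in\mathbb R^{n\times(j-1)}$. The map $x\mapsto R(A(x))^Tx$ is odd and sends a $(j-1)$-sphere to $\mathbb R^{j-1}$. By the Borsuk–Ulam theorem it has a zero $x$. At this point $x^TA(x)x\le\lambda_j(A(x))\le\lambda$, a contradiction. ∎

Every upper boundary point of $\Lambda(\mathbf A^S)$ equals some $\overline\lambda_j$ with $j=1$ or $\overline\lambda_j<\underline\lambda_{j-1}$. Theorem 3 is therefore a variational counterpart of [14, Theorem 1].

**Corollary 2.** *Let $A_c$ have exactly $p-1$ positive eigenvalues. If some $V\in\mathbb R^{n\times p}$ satisfies $f_\gamma(Vcc^TV^T)>0$ for all unit vectors $c$, then $\mathbf A^S_\gamma$ is irregular.*

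*Proof.* The matrix $V$ has rank $p$. If $\mathbf A^S_\gamma$ were regular, each member would have $p-1$ positive and $n-p+1$ negative eigenvalues. Theorem 3 would then apply and give $\overline\lambda_p(\mathbf A^S_\gamma)>0$, a contradiction. ∎

## 4 Outer approximation algorithms

The central task is an approximate regularity test. A negative eigenvalue of $A_c$ may rise to zero, which we treat in Sec. 4.1–4.3. A positive one may fall to zero, which we treat in Sec. 4.4. Spectral decompositions and semidefinite programs are regarded as exact until Sec. 4.6.

### 4.1 Gaussian relaxation

Fix $p\ge1$ and put $d:=p(p+1)/2$. A *law* $X$ is a Gaussian distribution, possibly degenerate, of a matrix $V\in\mathbb R^{n\times p}$. Write $v:=\operatorname{vec}V$. We identify $X$ with the pair formed by $\mathbb Ev$ and $S_X:=\mathbb Evv^T$. Convex combinations of laws always refer to these pairs.

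Let $B_l$ run over the matrices $(A_\Delta)_{ii}e_ie_i^T$ and $(A_\Delta)_{ij}(e_ie_j^T+e_je_i^T)$, $i<j$. For a symmetric $p\times p$ matrix $T$ we have $N(VTV^T)=\sum_l|v^T(T\otimes B_l)v|$. Define
$$h_X(T):=\sum_l\big\|S_X^{1/2}(T\otimes B_l)S_X^{1/2}\big\|_* .$$
Semidefinite duality gives
$$\|S^{1/2}BS^{1/2}\|_*=\max_{-S\preceq Y\preceq S}\langle B,Y\rangle=\inf_{D\succeq\pm B}\langle D,S\rangle .$$
Hence $h_X(T)$ is a seminorm in $T$. As a function of $X$ it is continuous, concave and semidefinite representable. Moreover,
$$h_X(T)=\inf_{D\in\mathcal D(T)}\langle D,S_X\rangle,\qquad \mathcal D(T):=\Big\{\sum_lD_l;\ D_l\succeq\pm T\otimes B_l\Big\}.\tag{2}$$
Every $D\in\mathcal D(T)$ satisfies $N(VTV^T)\le v^TDv$. In particular, $\mathbb EN(VTV^T)\le h_X(T)$. Since $\|ab^T+ba^T\|_*=2\|a\|\|b\|$, we also have
$$h_X(cc^T)=s^TA_\Delta s,\qquad s_i:=\big(\mathbb E(Vc)_i^2\big)^{1/2}.\tag{3}$$

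Unlike in [4], our laws need not be centred.

**Lemma 1.** *For every law $X$,*

*(a) $h_X(cc^T)\le\vartheta\,\mathbb EN(Vcc^TV^T)$ for every $c\in\mathbb R^p$;*

*(b) $h_X(T)\le21\sqrt p\ \mathbb EN(VTV^T)$ for every symmetric $T$.*

*Proof.* (a) Let $g,g'$ be independent standard Gaussian variables. The function $\mu^2\mapsto\mathbb E|\mu+\sigma g|$ is concave, since its derivative $\Pr(|\sigma g|<\mu)/(2\mu)$ decreases for $\mu>0$. Jensen's inequality gives $\mathbb E|\mu+\sigma g|\ge\mathbb E|\mu g'+\sigma g|$. So every Gaussian variable $z$ satisfies
$$\mathbb E|z|\ge\sqrt{2/\pi}\,(\mathbb Ez^2)^{1/2}.\tag{4}$$
If $A_\Delta\succeq0$, then $x:=Vc$ satisfies
$$\mathbb E\big(|x|^TA_\Delta|x|\big)\ge(\mathbb E|x|)^TA_\Delta(\mathbb E|x|)\ge\tfrac2\pi s^TA_\Delta s .$$

For general $A_\Delta$ it suffices to prove $\mathbb E|\xi\zeta|\ge1/2.1$ for linearly independent, jointly Gaussian $\xi,\zeta$ with $\mathbb E\xi^2=\mathbb E\zeta^2=1$. Their span has an $L^2$-orthonormal basis $g,z$ with $g$ centred, and then $g,z$ are independent. Write
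$$\xi=g\cos\alpha+z\sin\alpha,\qquad \zeta=g\cos\beta+z\sin\beta .$$

Let $\varphi$ be the standard normal density and put $\Psi(a):=\Pr(|g|<a)-a\varphi(a)$. Then $\Psi'(a)=(1+a^2)\varphi(a)$, and $\Psi$ increases from $0$ to $1$ on $[0,\infty)$. For $0\le u<\frac12$ define $a\le b$ by $\Psi(a)=\frac12-u$ and $\Psi(b)=\frac12+u$. Put
$$r_1:=a\varphi(a)+b\varphi(b),\qquad r_2:=2\sqrt{2/\pi}\,\big(\varphi(a)-\varphi(b)\big).$$
The function $\chi:=1_{|g|>b}-1_{|g|<a}$ satisfies $\mathbb E\chi g^2=r_1=-\mathbb E\chi$. Integrate $\xi\zeta$ against $\pm\chi\pm\operatorname{sgn}(gz)1_{a\le|g|\le b}$, which is bounded by $1$ in modulus. With (4), this yields
$$\mathbb E|\xi\zeta|\ge r_1|\cos(\alpha+\beta)|+r_2|\sin(\alpha+\beta)|.$$
As $u$ grows, the point $(r_1,r_2)$ moves continuously from the first coordinate axis to the second. It therefore suffices to show that its length always exceeds $1/2.1$.

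At $u=0$ we have $1<a=b<9/8$, because $\Psi(1)<\frac12<\Psi(9/8)$. So the length is at least $\frac94\varphi(9/8)>0.4767>1/2.1$.

We claim that the length is nondecreasing. Differentiation in $u$ gives
$$r_1'=\frac{-2(b^2-a^2)}{(1+a^2)(1+b^2)},\qquad r_2'=\frac{2\sqrt{2/\pi}\,(a+b)(1+ab)}{(1+a^2)(1+b^2)}.$$
With $w:=(b^2-a^2)/2$, the inequality $r_1r_1'+r_2r_2'\ge0$ becomes
$$\tfrac4\pi(1+ab)-a(b-a)\ge\frac{2w}{e^w-1}.$$
The left side is at least $\frac4\pi(1+a^2)$, and the right side is at most $2/(1+w/2)$. It is thus enough that $3a^2+b^2\ge2\pi-4=2.283\ldots$ This is clear for $b\ge1.52$. Otherwise $a>0.7$, since $\Psi(0.7)+\Psi(1.52)=0.97\ldots<1$. As $b>1$, we then have $3a^2+b^2>2.47$.

(b) The variable $Y:=v^T(T\otimes B_l)v$ involves at most $2p$ entries of $V$. Choose an $L^2$-orthonormal basis $z_1,\dots,z_r$ of their span, with $z_2,\dots,z_r$ centred. These variables are independent. We have $Y=z^TBz$, where $\|B\|_*$ is the $l$th term of $h_X(T)$.

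Let $B'$ be $B$ with its $(1,1)$ entry set to zero. The monomials $z_iz_j$, $i\le j$, are uncorrelated, so $\operatorname{Var}Y\ge2\|B'\|_F^2$. Therefore
$$\|B\|_*\le|\operatorname{tr}B|+2\|B'\|_*\le|\mathbb EY|+\sqrt{2r\operatorname{Var}Y}\le\sqrt{4p+1}\,\|Y\|_{L^2}\le21\sqrt p\ \mathbb E|Y|.$$
Summing over $l$ completes the proof. ∎

### 4.2 Rounding a flat law

Lemma 1 treats each $T$ separately. We need one matrix $V$ that works for all $T$, and this requires concentration.

Let $\mathcal T$ be a compact set of symmetric $p\times p$ matrices on which $h_X>0$. We call $X$ *$(K,\delta)$-flat* on $\mathcal T$ if there is a linear map $Q$, from the linear span of the support of $X$ to a Euclidean space, such that
$$N(VTV^T)\le h_X(T)\|QV\|^2,\qquad\mathbb E\|QV\|^2\le K,\qquad\operatorname{Cov}(QV)\preceq\delta I.\tag{5}$$
The first inequality is required for all $T\in\mathcal T$ and all $V$ in that span.

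Write $A_c=A_+-A_-$ for the decomposition into positive and negative semidefinite parts, so that $A_\pm\succeq0$.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $K\ge1$ and $0<\varepsilon<1$. Let $X$ have mean $V_0$ and be $(K,\delta)$-flat on $\mathcal T$, where $\delta\le c_0\varepsilon^4/(K^4p^3)$. Then there is $V'$ with $\|V'\|_F^2\le10\,\mathbb E\|V\|_F^2$ such that*
$$V'^TA_cV'\succeq V_0^TA_+V_0-\mathbb EV^TA_-V,\tag{6}$$
$$N(V'TV'^T)\ge\mathbb EN(VTV^T)-\varepsilon h_X(T)\qquad\text{for all }T\in\mathcal T.\tag{7}$$

*Proof.* Let $\tau$ be a small absolute multiple of $\varepsilon/K$. Taking $c_0$ small makes $\delta p^3/\tau^4$ smaller than any prescribed absolute constant. Write $V=V_0+\Xi(g)$, where $\Xi$ is linear and $g$ is a standard Gaussian vector.

*Step 1: the quadratic part.* Put $R:=\mathbb E\,\Xi(g)^TA_-\Xi(g)$ and $L(g):=A_-^{1/2}\Xi(g)R^{-1/2}$, using the pseudoinverse. Then $A_-^{1/2}\Xi(g)=L(g)R^{1/2}$ and $\mathbb EL^TL\preceq I$. So the squared singular values of the linear map $g\mapsto L(g)$ sum to at most $p$.

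Put $\beta:=\tau^2/(20p^2)$. Consider the vectors $g$ that satisfy $V_0^TA_c\Xi(g)=0$ and are orthogonal to all right singular vectors with squared singular value above $\beta$. They form a subspace of codimension at most $p^2+p/\beta\le21p^3/\tau^2$. Let $g'$ be the projection of $g$ onto this subspace, and set
$$V':=V_0+(1-\tau)\Xi(g').$$

Since $g'$ and $g-g'$ are independent, $\mathbb EL(g')^TL(g')\preceq I$. Write the $a$th column of $L(g')$ as $L_ag$. Then $\|L_a\|^2\le\beta$ and $\|L_a\|_F\le1$. Each entry of $L(g')^TL(g')$ therefore has variance at most $2\|L_a^TL_b\|_F^2\le2\beta$.

By Chebyshev's inequality, $L(g')^TL(g')\preceq(1+\tau)I$ with probability at least $0.9$. In this event
$$V'^TA_cV'\succeq V_0^TA_cV_0-(1-\tau)^2(1+\tau)R\succeq V_0^TA_cV_0-R,$$
which is (6).

*Step 2: $V'$ is close to $V$.* We have $V-V'=\tau\Xi(g')+\Xi(g-g')$. Hence
$$\mathbb E\|Q(V-V')\|^2\le\tau^2K+21\delta p^3/\tau^2\le2\tau^2K.$$
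Also $\mathbb E\|V'\|_F^2\le\mathbb E\|V\|_F^2$. With probability at least $0.7$ we thus have
$$\|Q(V-V')\|^2\le20\tau^2K,\qquad\|QV\|^2\le10K,\qquad\|V'\|_F^2\le10\,\mathbb E\|V\|_F^2.\tag{8}$$

Put $\phi_T(V):=N(VTV^T)/h_X(T)$ and $\psi_T(V):=(\phi_T(V)+\|QV\|^2)^{1/2}$. By (5), $\psi_T^2$ is a maximum of positive semidefinite quadratic forms. So $\psi_T$ is a seminorm, and $\psi_T(V)\le\sqrt2\|QV\|$. Since $\phi_T=\psi_T^2-\|Q\cdot\|^2$, (8) implies
$$|\phi_T(V')-\phi_T(V)|=O(\tau K)\qquad\text{for all }T\in\mathcal T.$$

*Step 3: uniform concentration.* Let $\alpha(T)$ be the coordinate vector of $T/h_X(T)$ in a spanner of $\{T/h_X(T);\ T\in\mathcal T\}$. By (5) and the triangle inequality,
$$|\phi_T(V)-\phi_{T'}(V)|\le\|\alpha(T)-\alpha(T')\|_1\|QV\|^2.\tag{9}$$
Take a $\tau$-net of $\mathcal T$ in this $\ell_1$-distance, of size at most $(3d/\tau)^d$.

The functions $\psi_T(V)$ and $\|QV\|$ are $\sqrt{2\delta}$-Lipschitz in $g$. By the choice of $\delta$, their variances are at most $\tau^2$. A union bound shows that, with probability at least $0.9$, they are within $\tau$ of their means for all $T$ in the net. Then $|\phi_T(V)-\mathbb E\phi_T(V)|=O(\tau K)$ on the net. By (8) and (9), the same bound holds on all of $\mathcal T$.

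The three events occur together with probability at least $1/2$. Steps 2 and 3 then give (7). ∎

### 4.3 Searching for a flat law

We call $\mathbf A^S$ *$\kappa$-normalized*, where $\kappa\ge2$, if
$$(A_\Delta)_{ii}\ge1\ \text{ for all }i,\qquad\rho\le\kappa,\qquad\|A_c\|\le\kappa.$$
Let $\mathcal T_1:=\{cc^T;\ c\in\mathbb R^p,\ \|c\|=1\}$ and $\mathcal T_2:=\operatorname{conv}\mathcal T_1$.

**Proposition 1.** *Let $\mathbf A^S$ be $\kappa$-normalized, let $p\le n$ and $0<\varepsilon<1$, and let $A_c$ have at most $p$ positive eigenvalues. Let $(\mathcal T,\theta)$ be $(\mathcal T_1,\vartheta)$ or $(\mathcal T_2,21\sqrt p)$. There is an algorithm running in time $\kappa^{\operatorname{poly}(p/\varepsilon)}\ell^{O(1)}$ such that:*

*(a) if $\overline\lambda_p(\mathbf A^S)\ge0$, it accepts;*

*(b) if it accepts, then some $V$ satisfies $f_{(1+\varepsilon)\theta}(VTV^T)>0$ for all $T\in\mathcal T$.*

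The algorithm explores a tree of shrinking convex sets of laws. Each phase either shows that a flat law exists or increases a bounded potential. We describe the algorithm first.

Put $\sigma:=\varepsilon/8$. Let $\mathcal N\subset\mathcal T$ be a finite net, of mesh $\varepsilon/(100\theta\kappa p)$ in the trace norm, that spans the symmetric matrices.

The matrices $A_+^{1/2}V$ with $V^TV=I$ lie in a ball of radius $\sqrt{\kappa p}$ and dimension at most $p^2$. We branch over all $C$ in a $\sqrt\sigma/2$-net of this ball. On the branch of $C$, the initial set consists of the laws with
$$\mathbb EV^TV=I,\qquad\mathbb E\|A_+^{1/2}V-C\|_F^2\le\sigma,\qquad\mathbb E\langle A_c,VTV^T\rangle+h_X(T)\ge-\sigma\quad(T\in\mathcal N).\tag{10}$$
Such laws satisfy $1\le h_X\le\kappa$ on $\mathcal T$. The lower bound follows from $N(Y)\ge\operatorname{tr}Y$, and the upper bound from (3).

A phase starts from a nonempty compact convex set $\mathcal F$ of laws satisfying (10). Define the seminorm $h(T):=\max_{X\in\mathcal F}h_X(T)$. Choose $T_1,\dots,T_d\in\mathcal N$ maximizing
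$$\big|\det\big(T_1/h(T_1),\dots,T_d/h(T_d)\big)\big|,$$
where symmetric matrices are viewed as vectors in $\mathbb R^d$. Denote the maximum by $\operatorname{vol}\mathcal F$.

By (2) and the minimax theorem, there are $D_a\in\mathcal D(T_a)$ with $\langle D_a,S_X\rangle\le2h(T_a)$ for all $X\in\mathcal F$. Finding them is a convex problem. Define $Q$ by $\|QV\|^2=\sum_av^TD_av/h(T_a)$. The spanner property gives
$$N(VTV^T)\le h(T)\|QV\|^2\quad(T\in\mathcal N),\qquad\mathbb E_X\|QV\|^2\le2d\quad(X\in\mathcal F).\tag{11}$$

Write $y:=QV$. Call a law *good* if $h_X\ge h/(4d^2)$ on $\mathcal N$. This is a convex condition. The integer $m=\operatorname{poly}(p/\varepsilon)$ is chosen in the proof.

**Algorithm 1** (one phase).

1. Compute $h$ and $Q$. Set $\mathcal F_1:=\mathcal F$, $\Pi_1:=0$ and $t:=1$.
2. If $\mathcal F_t$ is empty, abandon the branch. If it is nonempty but contains no good law, start a new phase from $\mathcal F_t$.
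3. Choose a good $X_t\in\mathcal F_t$. If $t=m^2+1$, accept.
4. Let $\Pi_{t+1}-\Pi_t$ be the spectral projector of $(I-\Pi_t)\,\mathbb E_{X_t}[yy^T]\,(I-\Pi_t)$ for the eigenvalues above $1/m$.
5. Branch over all $b_{t+1}$ in a $1/(2\sqrt m)$-net of the ball of radius $\sqrt{2d}$ in the range of $\Pi_{t+1}$. Set
$$\mathcal F_{t+1}:=\{X\in\mathcal F_t;\ \mathbb E_X\|\Pi_{t+1}y-b_{t+1}\|^2\le1/m\},$$
increase $t$, and return to step 2.

The whole algorithm accepts if some branch accepts.

*Proof of Proposition 1. Running time.* Suppose that a phase hands a set $\mathcal F'\subseteq\mathcal F$ to the next one. Put $h':=\max_{X\in\mathcal F'}h_X\le h$.

Each $h_X$ is the support function of a compact convex set. Take a spanner of the union of these sets over $X\in\mathcal F'$. Let its elements come from $X^1,\dots,X^d$, with repetitions if the span is smaller. Then $h'\le\sum_ah_{X^a}$. By concavity, the average $X\in\mathcal F'$ of these laws has $h_X\ge h'/d$.

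This law is not good, so $h'(T)<h(T)/(4d)$ for some $T\in\mathcal N$. Write $T/h(T)=\sum_a\alpha_aT_a/h(T_a)$. Since $h$ is a seminorm, some $|\alpha_a|\ge1/d$. Exchanging $T_a$ for $T$ shows that
$$\operatorname{vol}\mathcal F'\ge4\operatorname{vol}\mathcal F.$$

As $1\le h\le\kappa$ on $\mathcal N$, the volume varies by a factor of at most $\kappa^d$. Every branch thus has at most $1+d\log_2\kappa$ phases. Step 4 adds at most $2dm$ dimensions, so one phase creates $2^{\operatorname{poly}(p/\varepsilon)}$ branches. The tree and the net $\mathcal N$ therefore have size $\kappa^{\operatorname{poly}(p/\varepsilon)}$.

*(a)* Let $A\in\mathbf A^S$ have $\lambda_p(A)\ge0$, and let $V^*$ consist of its $p$ leading orthonormal eigenvectors. The point mass at $V^*$ satisfies (10) for some $C$. Whenever it belongs to $\mathcal F$, (11) gives $\|QV^*\|^2\le2d$, so some choice in step 5 retains it. The resulting branch is finite and is never abandoned. Hence it accepts.

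*(b)* Consider an accepting phase. Let $b$ be the mean of $y$ under the last law $X_{m^2+1}$. This law satisfies all constraints of the phase. So $\|b\|^2\le2d$, and $\|\Pi_tb-b_t\|^2\le1/m$ for $t\ge2$. Consequently,
$$\mathbb E_{X_t}\|\Pi_t(y-b)\|^2\le4/m\qquad\text{for every }t.$$

Split $\{1,\dots,m^2\}$ into $m$ consecutive blocks of length $m$. By orthogonality, some block $\{r,\dots,r+m-1\}$ satisfies $\|(\Pi_{r+m}-\Pi_r)b\|^2\le2d/m$. For $t$ in this block and a unit vector $u$,
$$u^T(y-\Pi_rb)=u^T\Pi_t(y-b)+u^T(\Pi_t-\Pi_r)b+u^T(\Pi_{t+1}-\Pi_t)y+u^T(I-\Pi_{t+1})y.$$
Under $X_t$, the mean squares of the four terms are at most
$$4/m,\qquad2d/m,\qquad2d\,\|(\Pi_{t+1}-\Pi_t)u\|^2,\qquad1/m.$$

Let $X$ be the average of the $X_t$ over the block. The third bounds sum to at most $2d$, so
$$\operatorname{Cov}_X(y)\preceq\frac{4(5+4d)}{m}I\preceq\frac{36d}{m}I.$$
The law $X$ is good and satisfies (10). By (11), the map $2dQ$ shows that it is $(8d^3,144d^3/m)$-flat on $\mathcal N$.

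Choose $m$ so that Lemma 2 applies with accuracy $\sigma/\theta$. The second constraint in (10) gives $\mathbb E\|A_+^{1/2}(V-V_0)\|_F^2\le\sigma$. Using Lemma 1, we obtain $V'$ with $\|V'\|_F^2\le10p$ and
$$V'^TA_cV'\succeq\mathbb EV^TA_cV-\sigma I,\qquad\theta N(V'TV'^T)\ge(1-\sigma)h_X(T)\quad(T\in\mathcal N).$$
For $T\in\mathcal N$ it follows that
$$f_{(1+\varepsilon)\theta}(V'TV'^T)\ge-2\sigma+\big((1+\varepsilon)(1-\sigma)-1\big)h_X(T)\ge\varepsilon-4\sigma=\varepsilon/2.$$
The left side is $30\theta\kappa p$-Lipschitz in $T$ for the trace norm. By the choice of the mesh, it is positive on all of $\mathcal T$. ∎

### 4.4 Deflation

A falling eigenvalue is witnessed by a subspace of small codimension. We confine the search for this subspace to a number of dimensions that depends neither on $n$ nor on $\kappa$.

**Lemma 3.** *Let $\mathbf A^S$ be $\kappa$-normalized and let $0<\varepsilon<1$. Suppose that $A_c$ has $j\ge1$ positive eigenvalues and that the others are below $-1$. In time polynomial in $\ell$, $1/\varepsilon$ and $\log\kappa$ one can do one of the following:*

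- *conclude that $\mathbf A^S_{(1+\varepsilon)\vartheta}$ is irregular;*
- *find a subspace of codimension $\operatorname{poly}(j/\varepsilon)$ on which every $A\in\mathbf A^S$ is negative definite.*

*Proof.* Put $p:=j+1$ and $K:=1000p^2$. Equip the negative invariant subspace $\mathcal W_0$ of $A_c$ with the inner product $-x^TA_cy$ and its norm $\|\cdot\|_c$. In this proof, orthogonality, covariances and eigenvalues of forms on $\mathcal W_0$ refer to this inner product.

For $\mathcal W\subseteq\mathcal W_0$, let $\nu(\mathcal W)$ be the maximum of $s^TA_\Delta s$, where $s_i=(\mathbb Ew_i^2)^{1/2}$. Here $w$ ranges over the centred Gaussian vectors in $\mathcal W$ with $\mathbb E\|w\|_c^2\le1$. By (3) this is a semidefinite program. Clearly
$$N(xx^T)\le\nu(\mathcal W)\|x\|_c^2\qquad(x\in\mathcal W).\tag{12}$$
It therefore suffices to find $\mathcal W$ with $\nu(\mathcal W)<1$.

If $\nu(\mathcal W)>0$, we can compute a vector that reverses (12) up to a factor of $30$. Take an optimal $w$, and put $z_{ab}:=w_aw_b/(s_as_b)$ whenever $s_as_b>0$. Then $\mathbb Ez_{ab}^2\ge1$ and $\mathbb Ez_{ab}^4\le105$. So the polynomial
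$$\sum_{a,b}(A_\Delta)_{ab}s_as_b\Big(\frac{z_{ab}^2}{20}-\frac{z_{ab}^4}{8000}\Big)-\frac{\nu(\mathcal W)}{30}\|w\|_c^2$$
has positive expectation. Fix the underlying independent Gaussian coordinates one at a time, without decreasing the conditional expectation. The degree is eight, so the five Gauss–Hermite nodes suffice as candidate values. Since $z^2/20-z^4/8000\le|z|$, we obtain, after scaling, a vector $x\in\mathcal W$ with
$$\|x\|_c=1,\qquad N(xx^T)>\nu(\mathcal W)/30.\tag{13}$$

*Stage 1: reaching $\nu\le K$.* For $E\in\mathcal E$, let $\mu_a$ be the eigenvalues of the form $E$ on $\mathcal W_0$, and put $\Phi(E):=\prod_a\max(1,|\mu_a|)$. Every compression of this form to a subspace has determinant at most $\Phi(E)$ in modulus. Start with $E=0$.

If more than $2j$ of the $\mu_a$ exceed $1$ in modulus, then $j+1$ of them have the same sign. One of $A_c\pm E$ then has at least $j+1$ positive eigenvalues, and $\mathbf A^S$ is irregular.

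Otherwise, let $u_1,\dots,u_i$, with $i\le2j$, be orthonormal eigenvectors for these eigenvalues. Let $\mathcal W$ be their orthogonal complement in $\mathcal W_0$. If $\nu(\mathcal W)\le K$, the stage ends.

If not, take $x$ from (13) and $E'\in\mathcal E$ with $x^TE'x=N(xx^T)>33p^2$. Put $\mu:=x^TEx\in[-1,1]$ and $E_t:=(1-t)E+tE'$. Form the matrix of $E_t$ in the orthonormal system $u_1,\dots,u_i,x$, and subtract $\mu$ from its last diagonal entry. Let $q(t)$ be the determinant.

At $t=0$ this matrix is diagonal with last entry zero. Hence
$$|q'(0)|=\Phi(E)(x^TE'x-\mu)\ge32p^2\Phi(E),\qquad\deg q\le2p.$$
Linearity in the last row gives $|q(t)|\le2\Phi(E_t)$. By Markov's polynomial inequality, a maximizer $t$ of $|q|$ on $[0,1]$ has $\Phi(E_t)\ge2\Phi(E)$.

Replace $E$ by $E_t$ and repeat. While the stage continues we have $\Phi\le\kappa^{2j}$, so there are $O(j\log\kappa)$ repetitions.

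*Stage 2: reaching $\nu<1$.* Let $\mathcal W_1$ be the result of Stage 1. For $t=1,\dots,m$, return $\mathcal W_t$ if $\nu(\mathcal W_t)<1-\varepsilon/5$. Otherwise let $\Sigma_t$ be an optimal covariance. Obtain $\mathcal W_{t+1}$ as the orthogonal complement in $\mathcal W_t$ of the eigenvectors of $\Sigma_t$ with eigenvalue above $1/m$. A returned subspace has codimension at most $3j+m^2$.

Suppose that nothing is returned. The removed subspaces are mutually orthogonal and $\operatorname{tr}\Sigma_t\le1$. So the average $\Sigma$ of the $\Sigma_t$ satisfies $\Sigma\preceq(2/m)I$.

Let $X$ be the law of $p$ independent centred columns $v_a$ with covariance $\Sigma$. Then $\mathbb EV^TA_-V\preceq I$, and concavity gives $h_X\ge1-\varepsilon/5$ on $\mathcal T_1$. Define $Q$ by $\|QV\|^2=2K\sum_a\|v_a\|_c^2$. By (12), $X$ is $(2Kp,4K/m)$-flat on $\mathcal T_1$.

For a suitable $m=\operatorname{poly}(p/\varepsilon)$, Lemma 2 applies with accuracy $\varepsilon/(4\vartheta)$. Together with Lemma 1(a), it yields $V'$ such that
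$$f_{(1+\varepsilon)\vartheta}(V'cc^TV'^T)\ge-1+(1+\varepsilon)(1-\varepsilon/4)(1-\varepsilon/5)>0$$
for all unit $c$. By Corollary 2, $\mathbf A^S_{(1+\varepsilon)\vartheta}$ is irregular. ∎

**Proposition 2.** *Let $\mathbf A^S$ be $\kappa$-normalized, let $0<\varepsilon<1$, and let $A_c$ have at most $k$ positive eigenvalues, $k\ge1$. In time $\kappa^{\operatorname{poly}(k/\varepsilon)}\ell^{O(1)}$ one can output a true statement that is either "$\mathbf A^S$ is regular" or "$\mathbf A^S_{(1+\varepsilon)\vartheta}$ is irregular".*

*Proof.* If $A_c$ has an eigenvalue in $[-1,1]$, then $\mathbf A^S$ is irregular, because $I\in\mathcal E$. Otherwise let $j$ be the number of positive eigenvalues of $A_c$. A singular $A\in\mathbf A^S$ has $\lambda_{j+1}(A)\ge0$ or $\lambda_j(A)\le0$. The first alternative is absent for $j=n$, and the second for $j=0$.

For the first alternative, run Proposition 1 with $p=j+1$ and $\mathcal T_1$. Acceptance proves irregularity of the inflation, by Corollary 2. Rejection excludes the alternative.

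For the second, run Lemma 3. We may assume that it returns a subspace $\mathcal W$. Consider the Euclidean orthogonal projectors whose kernel is a $(j-1)$-dimensional subspace of $\mathcal W^\perp$. They have an $\varepsilon/(10\kappa)$-net of size $\kappa^{\operatorname{poly}(j/\varepsilon)}$. For every $\Pi$ in this net, solve the semidefinite feasibility problem
$$A\in\mathbf A^S,\qquad\Pi A\Pi\preceq\varepsilon I.\tag{14}$$
A solution gives a matrix $A-\varepsilon I\in\mathbf A^S_{1+\varepsilon}$ with $\lambda_j\le0$. So the inflation is irregular.

Conversely, let $\lambda_j(A)\le0$ for some $A\in\mathbf A^S$. Since $A$ is negative definite on $\mathcal W$, we have the $A$-orthogonal decomposition $\mathbb R^n=\mathcal W\oplus(A\mathcal W)^\perp$. The form $A$ has at most $j-1$ positive squares on the second summand. Hence it is negative semidefinite on a subspace of codimension $j-1$ that contains $\mathcal W$. As $\|A\|\le2\kappa$, the nearest projector of the net satisfies (14), even with $\varepsilon/2$ in place of $\varepsilon$.

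Thus $\mathbf A^S$ is regular if no test reports irregularity. ∎

### 4.5 Proofs of Theorems 1 and 2

We first remove the bound on $\|A_c\|$.

**Lemma 4.** *Let $R>0$, $0<\varepsilon<1$ and $M:=R+1+2R^2/\varepsilon$. Obtain $A_c'$ from $A_c$ by clipping its eigenvalues to $[-M,M]$. If $E$ is symmetric and $\|E\|\le R$, then $A_c'+E+\varepsilon I$ has at least as many nonnegative eigenvalues as $A_c+E$. The same holds with $A_c$ and $A_c'$ interchanged.*

*Proof.* Partition both matrices according to the unclipped and the clipped eigenvectors. Their clipped diagonal blocks have the same inertia, and have inverses of norm at most $\varepsilon/(2R^2)$. Each Schur complement is thus within $\varepsilon/2$ of the corresponding unclipped block. The unclipped blocks differ by $\varepsilon I$. So the first Schur complement dominates the second, and additivity of inertia gives the claim. ∎

Changing signs gives the analogous statement for nonpositive eigenvalues.

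Suppose that $(A_\Delta)_{ii}\ge1$ for all $i$, so that $\pm\varepsilon I\in\varepsilon\mathcal E$. Take $R:=4\theta\rho$, and run Proposition 1 or 2 with midpoint $A_c'$ and radii $(1+\varepsilon)A_\Delta$. By Lemma 4, conclusions about regularity, or about the sign of $\overline\lambda_p$, carry over to $A_c$ with inflation $(1+\varepsilon)^2\theta+\varepsilon$. The parameter $\kappa$ is now polynomial in $\rho$, $\theta$ and $1/\varepsilon$.

In both proofs we enlarge the radius matrix to $A_\Delta+rI$ for some $r>0$, and divide all data by $r$. This preserves positive semidefiniteness of the radius matrix. By Weyl's inequality, the enlargement widens each eigenvalue interval of $\mathbf A^S_\gamma$ by exactly $\gamma r$ on each side.

*Proof of Theorem 1.* Take a rational $r\in[\eta\rho/20,\eta\rho/10]$. Consider the points $t\in r\mathbb Z$ with $t\ge\lambda_{k+1}(A_c)$ that lie within $\rho+r$ of one of $\lambda_1(A_c),\dots,\lambda_{k+1}(A_c)$. There are $O(k/\eta)$ of them.

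For each such $t$, the matrix $A_c-tI$ has at most $k$ positive eigenvalues. Apply Proposition 2 to this midpoint, prepared as above. Use accuracy $\varepsilon/10$, so that the total inflation is at most $\vartheta+\varepsilon$. Put $[t-r,t]$ into $\Omega$ whenever the answer is "irregular". Here $\kappa=\operatorname{poly}(1/(\eta\varepsilon))$, which gives the running time.

Let $\lambda\in\Lambda(\mathbf A^S)$ with $\lambda\ge\lambda_{k+1}(A_c)$. By Weyl's inequality, some tested point $t$ lies in $[\lambda,\lambda+r]$. The enlarged family at $t$ is irregular, so $\lambda\in\Omega$.

Conversely, the answer "irregular" places $t$ within $(\vartheta+\varepsilon)r$ of $\Lambda(\mathbf A^S_{\vartheta+\varepsilon})$. All of $[t-r,t]$ is then within $5r\le\eta\rho$ of this set. ∎

*Proof of Theorem 2.* Take a rational $r$ between $\eta\rho/(50\sqrt k)$ and $\eta\rho/(25\sqrt k)$. Consider the points $t\in r\mathbb Z$ in $[\lambda_k(A_c),\lambda_k(A_c)+\rho+r]$. For each, apply Proposition 1 to the midpoint $A_c-tI$, prepared as above, with $p=k$, $\mathcal T_2$ and $\varepsilon=1/20$. The total inflation is below $25\sqrt k$. Let $\overline\omega_k$ be the largest accepted $t$.

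By part (a), some point of $[\overline\lambda_k(\mathbf A^S),\overline\lambda_k(\mathbf A^S)+r]$ is accepted. This gives the lower bound.

If $t$ is accepted, apply the minimax theorem to part (b), using the convexity of $\mathcal T_2$. It gives one matrix $A$ in the inflated test family for which $V^TAV$ is positive definite. By Lemma 4,
$$t\le\overline\lambda_k(\mathbf A^S_{25\sqrt k})+25\sqrt k\,r,$$
which is the upper bound. ∎

### 4.6 Finite precision

A perturbation of the normalized midpoint of norm at most $\varepsilon$ is absorbed by $\pm\varepsilon I$. We may therefore assume that the midpoint comes with a rational spectral decomposition.

The laws with $\mathbb EV^TV=I$ form a bounded set. Independent centred entries of variance $1/n$ give a point of this set at inverse polynomial distance from its relative boundary. On its own branch, the point mass at $V^*$ satisfies every further inequality with slack at least $\frac12\min(\sigma,1/m)$. So we may also abandon all branches on which half of this slack cannot be attained.

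The remaining sets contain relative balls of inverse polynomial radius. The ellipsoid method [8] therefore returns feasible, nearly optimal laws in polynomial time. Replacing $S_X$ by $S_X+\tau I$, with $\tau\le1$, changes $h_X(T)$ by at most $\operatorname{poly}(n\kappa)\sqrt\tau$. By (2), the matrices $D_a$ can thus be sought among matrices of polynomially bounded trace.

No argument requires an exact maximizer or an exact threshold. The gains $4$ and $2$ in the two potential arguments may be lowered to $3/2$. A constant loss in flatness is repaired by increasing $m$. The concluding inequalities of Sec. 4.3 and 4.4 have margins of order $\varepsilon$. Hence polynomially many bits suffice, and the running times hold in the Turing model.

## 5 How sharp is Theorem 1?

We use two known results.

- For positive semidefinite $G$, it is NP-hard to approximate $\operatorname{opt}G:=\max_{z\in\{\pm1\}^n}z^TGz$ within any factor below $\pi/2$. This is [5, Theorem 1.3], where it is stated for the square root.
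- It is NP-hard to approximate the chromatic number of a graph within any constant factor [18].

**Theorem 4.** *Assume P ≠ NP, and consider (1) with a constant $\gamma\ge1$ in place of $\vartheta+\varepsilon$.*

*(a) If $\gamma<\pi/2$, then for no fixed $k$ can it be achieved in time polynomial in $\ell$ and $1/\eta$, even when all radii equal $1$.*

*(b) For no $\gamma$ can it be achieved in time polynomial in $\ell$, $1/\eta$ and $k$.*

*Proof.* (a) We use the standard link between interval matrices and quadratic maximization [4, 21]. Since $\operatorname{opt}G\ge\operatorname{tr}G$, we may add a small multiple of $I$ and assume that $G$ is positive definite.

For $q>0$ let $A_c:=-qG^{-1}$, with all radii equal to $1$. Then $0\in\Lambda(\mathbf A^S_\gamma)$ exactly when $\gamma\|x\|_1^2\ge qx^TG^{-1}x$ for some $x\ne0$. This is equivalent to $\gamma\operatorname{opt}G\ge q$.

Fix $\varepsilon>0$ with $\gamma+\varepsilon<\pi/2$, and take $\eta=\varepsilon/n$. The right-hand side of (1) then lies in $\Lambda(\mathbf A^S_{\gamma+\varepsilon})$. Testing whether $0\in\Omega$ distinguishes $\operatorname{opt}G\ge q$ from $(\gamma+\varepsilon)\operatorname{opt}G<q$, which is NP-hard.

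(b) Take a graph and a positive integer $c$ not exceeding its order. Introduce an unknown $x_0$, an unknown $x_i$ for each vertex, and an unknown $y_{ij}$ for each edge. Let $k$ be the number of unknowns. Let $\mathbf B$ be the matrix of the interval system
$$x_i+[-c,c]\,x_0=0,\qquad y_{ij}-x_i+x_j=0,\qquad x_0+[-1,1]\,y_{ij}=0,$$
and put
$$\mathbf A^S:=\begin{pmatrix}-I&\mathbf B\\\mathbf B^T&0\end{pmatrix}^S.$$
Then $\lambda_{k+1}(A_c)<0$. A proper colouring with $x_i\in\{1,\dots,c\}$, together with $x_0=1$ and $y_{ij}=x_i-x_j$, is a null vector of a member of $\mathbf B$. In this case $0\in\Omega$.

Put $s:=1/(100\gamma^2ck)$, and choose an inverse polynomial $\eta$ with $2\eta\rho\le s^2$. Suppose that $0\in\Omega$. Then some member of $\mathbf A^S_\gamma$, with off-diagonal block $B$, has an eigenvalue $\lambda$ with $|\lambda|\le s^2/2$. The number $\lambda(1+\lambda)$ is an eigenvalue of $B^TB$. So some unit vector $u=(x_0,x,y)$ has $\|Bu\|\le s$.

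All entries of $u$ are at most $2\gamma c|x_0|+3s$ in modulus, and one is at least $1/k$. Hence $|x_0|\ge4\gamma s$. After scaling to $x_0=1$, all residuals are at most $1/(4\gamma)$. It follows that $|x_i|\le2\gamma c$ for every vertex, and $|x_i-x_j|\ge1/(2\gamma)$ for every edge.

Thus $i\mapsto\lfloor2\gamma x_i\rfloor$ is a proper colouring with at most $10\gamma^2c$ colours. Trying all $c$ approximates the chromatic number within $10\gamma^2$, which is NP-hard. ∎

## 6 Conclusion and future directions

For any fixed number of leading eigenvalues, the eigenvalue set of a symmetric interval matrix can be enclosed in polynomial time, up to an absolute inflation of the radii and an inverse polynomial additive error. For positive semidefinite radius matrices the threshold is $\pi/2$ unless P = NP, as it is for the largest eigenvalue alone. The exponent of the running time is large, and we do not propose the algorithm as a practical method.

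Several questions remain open. For general radii, we know only that the best factor lies between $\pi/2$ and $2.1$. We do not know whether the running time can be made polynomial in $\log(1/\eta)$, or whether the factor $\sqrt k$ in Theorem 2 is necessary. Our results also give no individual guarantee for a lower endpoint that lies inside a cluster of overlapping eigenvalue intervals.

## References

1. A. Agrachev and A. Lerario. Systems of quadratic inequalities. *Proc. London Math. Soc.*, 105:622–660, 2012.
2. N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35:787–803, 2006.
3. B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Proc. FOCS*, 2011.
4. A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.*, 12:811–833, 2002.
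5. J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory Comput.*, 13, 2017. arXiv:1412.4413.
6. A. S. Deif. The interval eigenvalue problem. *Z. Angew. Math. Mech.*, 71:61–64, 1991.
7. H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37:10–16, 1962.
8. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
9. D. Hartman and M. Hladík. Tight bounds on the radius of nonsingularity. In *Proc. SCAN 2014*, LNCS 9553, Springer, 2016.
10. D. Hertz. The extreme eigenvalues and stability of real symmetric interval matrices. *IEEE Trans. Autom. Control*, 37:532–535, 1992.
11. M. Hladík. Complexity issues for the symmetric interval eigenvalue problem. *Open Math.*, 13:157–164, 2015.
12. M. Hladík. Eigenvalues of symmetric tridiagonal interval matrices revisited. arXiv:1704.03670, 2017.
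13. M. Hladík, D. Daney, and E. Tsigaridas. Bounds on real eigenvalues and singular values of interval matrices. *SIAM J. Matrix Anal. Appl.*, 31:2116–2129, 2010.
14. M. Hladík, D. Daney, and E. Tsigaridas. Characterizing and approximating eigenvalue sets of symmetric interval matrices. *Comput. Math. Appl.*, 62:3152–3163, 2011. arXiv:1102.4180.
15. M. Hladík, D. Daney, and E. Tsigaridas. A filtering method for the interval eigenvalue problem. *Appl. Math. Comput.*, 217:5236–5242, 2011.
16. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
17. M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.
18. C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 41:960–981, 1994.
19. V. D. Milman and G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer, 1986.
20. Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 9:141–160, 1998.
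21. S. Poljak and J. Rohn. Checking robust nonsingularity is NP-hard. *Math. Control Signals Systems*, 6:1–9, 1993.
22. J. Rohn. Checking positive definiteness or stability of symmetric interval matrices is NP-hard. *Comment. Math. Univ. Carolin.*, 35:795–797, 1994.
23. S. M. Rump. Ill-conditioned matrices are componentwise near to singularity. *SIAM Rev.*, 41:102–112, 1999.
24. T. Zhang. Plank theorems, Gaussian probabilistic estimates and Rump's 100 Euro conjecture. arXiv:2603.07423, 2026.
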